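\documentclass{llncs}

\usepackage{times}
\usepackage{amssymb,amsmath}
\usepackage{enumitem}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{myconstruction}{Construction}
\newtheorem{myreduction}{Reduction}
\newtheorem{myobservation}{Observation}
\newcommand{\myqed}{\hfill\mbox{$\Box$}}
\newcommand{\BL}{\textsc{Balanced Like}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}

\begin{document}

\title{Late Starts and Adaptive Bids \\ in Online Fair Division}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The \BL\ mechanism gives each arriving item to a bidder who holds the fewest items. An agent who knows the ordering of the items can manipulate it with bids fixed in advance. We ask what an agent can achieve by bidding \emph{online}, supposing that utilities are 0/1 and the other agents are sincere. If $m$ items arrive independently from one distribution, or in uniformly random order, then no strategy earns more than $4/3$ times the sincere expected utility plus $O(\sqrt m)$. The factor $4/3$ is best possible. With many agents, it is approached by simply staying away for about the first two thirds of the items. The same factor holds for any fixed integer entitlements, with additive term $O(m^{3/4})$. If instead the ordering is known and the agent can react to how ties are broken, then deciding whether they can gain at all is $\PSPACE$-complete.
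\end{abstract}

\section{Introduction}

A food bank has to pass on each donation before it sees the next one. A natural policy is to favor, among the charities that want the donation, those that have received least so far. Aleksandrov et al.\ formalized this policy as the \BL\ mechanism \cite{aagw}. With 0/1 utilities, it keeps envy bounded. However, with three agents it is already manipulable: an agent may turn down one item in order to have priority for later ones.

Aleksandrov and Walsh studied the outcomes of this mechanism under two kinds of uncertainty, one from the arrival of the items and one from the random breaking of ties \cite{aw}. They also proved that the effect of a manipulation is hard to compute. In their manipulation problems, the agent is told the ordering and submits a whole vector of bids. A real charity is in a different position. It might know only the usual mix of donations. On the other hand, it can watch the allocation and change its bids as it goes. \emph{What can an agent achieve by bidding online in the face of these two kinds of uncertainty?}

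There are reasons to hope that random arrivals leave little to gain. The known manipulations use orderings in which the competition for items changes at just the right moments. When the mix of items is constant, \BL\ converges to the egalitarian fractional allocation, and the offline egalitarian rule is strategy-proof for 0/1 preferences \cite{bm}. Indeed, the need to know future demands has been put forward as a protection for the divisible counterpart of \BL\ \cite{fat}. For that mechanism, the best published bounds that we know place the worst-case factor of gain between $\sqrt2$ and $3/2$, and at no more than $2$ with unequal entitlements \cite{fat}. We show that random arrivals do not remove the gain, and we determine the factor that remains.

\emph{Our contributions:} We consider 0/1 utilities and one strategic agent among $n$. Suppose first that $m$ items are drawn independently from one distribution or arrive in uniformly random order. For each $n\geq3$, we give instances in which an agent multiplies their expected utility by $4n/(3n+2)-o(1)$ merely by starting late (Theorem~\ref{thm:late}). This happens even when the agents like items independently of each other. We then prove that no strategy earns more than $4/3$ times the sincere expected utility plus $10\sqrt m$, for any distribution and any number of agents (Theorem~\ref{thm:equal}). Thus, in the worst case over instances, full knowledge of the future is asymptotically worth no more than a late start. The factor stays $4/3$ for arbitrary fixed integer entitlements, with additive term $O(m^{3/4})$ (Theorem~\ref{thm:weights}). Suppose next that the ordering is known, so that only the ties are uncertain. We prove that it is $\PSPACE$-complete to decide if some online strategy beats sincere bidding. Hardness holds even if the best gain is promised to be either zero or at least $1/7$ of an item (Theorem~\ref{thm:pspace}).

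\section{Preliminaries}

We define the instances, the mechanism and the strategies that we study.

{\bf Allocation instance:} There are $n$ agents, and one item arrives at each of the moments $1,\ldots,m$. An agent either \emph{likes} an item or does not. Their \emph{utility} is the number of liked items that they receive. The \emph{type} of an item is the set of agents that like it, and $S_t$ denotes the type that arrives at moment $t$. An item is \emph{private} if exactly one agent likes it.

{\bf Mechanism:} Each agent $j$ has a positive integer \emph{entitlement} $w_j$. Their \emph{level} is the number of items they hold divided by $w_j$. When an item arrives, each agent decides whether to bid for it. \BL\ gives the item to a uniformly random bidder of lowest level, and discards it if nobody bids. The case of \emph{equal entitlements}, $w_j=1$ for all $j$, is the mechanism of \cite{aagw}. The weighted version is from \cite{csw}. We implement the random choice by drawing, independently for each moment, a uniformly random \emph{priority order} of the agents and breaking ties by this order.

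{\bf Strategies:} An agent is \emph{sincere} if they bid for exactly the items they like. All agents but one, denoted $a$, are sincere. An \emph{online strategy} of $a$ chooses each bid from the types and recipients of the past items and the type of the current item. It may decline liked items and bid for other ones. We write $u^{\circ}$ for the expected utility of $a$ when they are sincere, and $u^{*}$ for their largest expected utility over all online strategies.

{\bf Stationary arrivals:} We call the arrivals \emph{stationary} if either (1) the types are drawn independently from one distribution $\mu$, or (2) a given list of $m$ items arrives in uniformly random order. In case (2), $\mu$ denotes the distribution of the type of a uniformly random item of the list.

{\bf Computational complexity:} A \emph{stochastic formula} is a CNF formula $\psi$ whose variables $z_1,\ldots,z_v$ are each marked as \emph{existential} or \emph{random}. The variables are set in this order. A player sets each existential variable knowing the earlier values, and a fair coin sets each random variable. The \emph{value} is the largest probability with which the player can satisfy $\psi$. It is $\PSPACE$-hard to distinguish value $1$ from value at most $1/4$. This is a standard form of $\mathsf{IP}=\PSPACE$ with public coins and perfect completeness \cite{cfls,shamir}.

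Section~\ref{sec:dist} treats stationary arrivals. Section~\ref{sec:fixed} treats a known ordering. Section~\ref{sec:rel} discusses related work.

\section{Items Arriving from a Stationary Distribution}\label{sec:dist}

We first show that, with sincere bids, the holdings of the agents grow almost linearly. Let $y_j(t)$ be the number of items of agent $j$ after moment $t$ in the \emph{sincere run}, in which $a$ is sincere too. We use the inner product $\langle u,u'\rangle=\sum_j u_ju'_j/w_j$ and its norm $\|\cdot\|$.

A \emph{fractional assignment} $\phi$ maps each non-empty type $S$ to a probability vector $\phi(S)$ supported on $S$, and has $\phi(\emptyset)=0$. We fix one for which $r=\sum_S\mu(S)\phi(S)$ has minimum norm, and we call $r$ the \emph{rate vector}. Let
\[
\Lambda=\max_{0\leq t\leq m}\|y(t)-t\,r\| .
\]

\begin{mylemma}\label{lem:linear}
With stationary arrivals, $\E\Lambda\leq 9\sqrt m$.
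\end{mylemma}

\begin{proof}
If $\mu(S)>0$, then $\phi(S)$ is supported on the agents of $S$ with least $r_j/w_j$. Otherwise, moving a little mass to such an agent would decrease $\|r\|$. Put $\xi_t=y(t)-y(t-1)$ and $Z_t=y(t)-t\,r$. The property of $\phi$ gives $\langle r,\xi_t-\phi(S_t)\rangle\geq0$. The mechanism picks an agent of $S_t$ of lowest level, so $\langle y(t-1),\xi_t-\phi(S_t)\rangle\leq0$. Hence $\langle Z_{t-1},\xi_t-\phi(S_t)\rangle\leq 0$. The vectors $\xi_t$ and $r$ are non-negative and have norm at most 1, so $\|\xi_t-r\|^2\leq2$. Expanding $\|Z_{t-1}+\xi_t-r\|^2$ and summing, we obtain
\begin{equation}\label{eq:square}
\|Z_t\|^2\leq 2t+2\sum_{s\leq t}\langle Z_{s-1},\phi(S_s)-r\rangle .
\end{equation}

Write $\phi(S_s)-r=b_s+\eta_s$, where $b_s$ is the conditional expectation of the left side given the first $s-1$ moments. With independent draws, $b_s=0$. With a random order, $b_s$ is the average of $\phi-r$ over the $m-s+1$ remaining items. These form a uniform sample without replacement, so $\E\|b_s\|^2\leq1/(m-s+1)$. Let $\lambda=(\E\Lambda^2)^{1/2}$. In both cases, the Cauchy--Schwarz inequality gives
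\[
\E\sum_{s\leq m}|\langle Z_{s-1},b_s\rangle|\leq\lambda\sum_{k=1}^m k^{-1/2}\leq2\lambda\sqrt m .
\]
The sums $M_t=\sum_{s\leq t}\langle Z_{s-1},\eta_s\rangle$ form a martingale. The conditional expectation of $\|\eta_s\|^2$ is at most 1, so $\E M_m^2\leq m\lambda^2$. By Doob's inequality, $\E\max_t|M_t|\leq2\lambda\sqrt m$. Now \eqref{eq:square} yields $\lambda^2\leq2m+8\lambda\sqrt m$. Therefore $\E\Lambda\leq\lambda\leq9\sqrt m$. \myqed
\end{proof}

\subsection{Starting Late}

A \emph{late start} is a strategy that makes no bids up to some moment fixed in advance and is sincere afterwards. It needs no information about particular items or about the bids of the other agents.

\begin{myconstruction}\label{con:late}\em
Let $n\geq3$. We use the following instances.
\begin{itemize}[noitemsep,topsep=2pt]
\item {\bf Agents:} $a$, $b$ and $n-2$ \emph{ordinary} agents, with equal entitlements.
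\item {\bf Utilities:} $a$ and $b$ like every item. An item is \emph{plain} if no ordinary agent likes it.
\item {\bf Independent draws:} each ordinary agent likes each item independently with probability $\pi$, where $(1-\pi)^{n-2}=2/n$.
\item {\bf Random order:} $n$ divides $m$, exactly $2m/n$ items are plain, and everybody likes the other items.
\end{itemize}
\end{myconstruction}

While $a$ is away, $b$ collects all plain items and gets far ahead. On arrival, $a$ quickly catches up with the ordinary agents, mostly at their expense. From then on, $a$ wins every plain item until they reach $b$.

\begin{mytheorem}\label{thm:late}
In both versions of Construction~\ref{con:late}, $|u^{\circ}-m/n|\leq9\sqrt m$, whereas a late start gives $a$ expected utility at least $4\lfloor m/(3n+2)\rfloor-10\sqrt m$. For fixed $n\geq 3$ and $m\to\infty$, it therefore gains a factor of at least $4n/(3n+2)-o(1)$.
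\end{mytheorem}

\begin{proof}
Split each plain item equally between $a$ and $b$, and each other item equally among the ordinary agents that like it. By symmetry, every agent gets $1/n$. No vector with sum 1 has smaller norm, so this is the rate vector. The first claim follows by Lemma~\ref{lem:linear}.

Consider next the instance without $a$. Every fractional assignment gives $b$ at least $2/n$. The rate vector thus gives $2/n$ to $b$ and $1/n$ to each ordinary agent. Let $\Lambda'$ be the value of $\Lambda$ for this instance.

Put $h=\lfloor m/(3n+2)\rfloor$ and let $a$ stay away for $2nh$ moments. At that point, $b$ holds at least $4h-\Lambda'$ items and each ordinary agent holds at least $2h-\Lambda'$. Agent $a$ now wins every item as long as they hold fewer than $2h-\Lambda'$. After $2h$ further moments, they therefore hold at least this many.

Let $Y$ count the plain items in the next $nh$ moments. It has mean $2h$ and variance at most $m$. Agent $a$ wins each plain item as long as they hold fewer than $4h-\Lambda'$ items. So their utility is at least
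\[
\min\{2h-\Lambda'+Y,\;4h-\Lambda'\}\geq4h-\Lambda'-|Y-2h| .
\]
The expectation of the right side is at least $4h-10\sqrt m$. \myqed
\end{proof}

\subsection{The Case of Equal Entitlements}

We next bound the gain of every strategy. Fix the arrivals, the priority orders and an arbitrary sequence of bids of $a$. These determine a \emph{strategic run}, which we compare with the sincere run on the same arrivals and priority orders. Let $x_j(t)$ be the utility of agent $j$ after moment $t$ in the strategic run. For $j\neq a$, this is the number of items that $j$ holds. For $a$, it is at most that number. The \emph{surplus} of $j$ is
\[
e_j(t)=(x_j(t)-y_j(t))^+ ,\qquad\text{where } z^+=\max\{z,0\}.
\]

At each moment, only the recipient in the strategic run can gain surplus, and only the recipient in the sincere run can lose surplus. Each change is by one unit. The next lemma holds for all entitlements. It adapts Lemmas 3.3 and 3.4 of \cite{fat} to indivisible items and random ties.

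\begin{mylemma}\label{lem:moves}
Suppose that $e_q$ increases at moment $t$. Then the sincere run gives the item to an agent $p\neq q$, and one of the following holds.
\begin{itemize}[noitemsep,topsep=2pt]
\item \emph{Pass:} $p=a$, and $e_a$ decreases by one unless it is zero.
\item \emph{Transfer from $p$ to $q$:} $p\neq a$, the surplus $e_p$ decreases by one, and after moment $t-1$ we have $y_p/w_p\leq y_q/w_q$ and $e_p/w_p>e_q/w_q$.
\end{itemize}
Consequently, the total surplus increases only at passes with $e_a=0$, and
\begin{equation}\label{eq:total}
\textstyle\sum_j e_j(t)\leq y_a(t)\quad\text{for all }t .
\end{equation}
\end{mylemma}

\begin{proof}
All values below are taken after moment $t-1$. Agent $q$ likes the item, has $x_q\geq y_q$, and receives the item only in the strategic run. As $q$ bids in the sincere run, the item goes there to some $p\neq q$ with $y_p/w_p\leq y_q/w_q$. The difference $x_p-y_p$ drops by one. This settles the case $p=a$.

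If $p\neq a$, then $p$ also bids in the strategic run, and so $x_q/w_q\leq x_p/w_p$. If both inequalities were equalities, then $p$ and $q$ would be tied in both runs. The same priority order would then favor $p$ in one run and $q$ in the other, which is impossible. Hence $(x_p-y_p)/w_p>(x_q-y_q)/w_q\geq0$, as required. Finally, \eqref{eq:total} holds because every pass increases $y_a$. \myqed
\end{proof}

An agent who is ahead of their sincere self thus creates no new surplus. This explains why the gain of Theorem~\ref{thm:late} is invisible to an analysis of limiting average utilities.

\begin{myobservation}
On any infinite sequence of items, and for any bids of $a$, we have $\liminf_{t\to\infty}(x_a(t)-y_a(t))/t\leq0$.
\end{myobservation}

\begin{proof}
Either $e_a(t)=0$ infinitely often, or the total surplus is bounded by Lemma~\ref{lem:moves}. \myqed
\end{proof}

We now come to the main step. To gain $G$ items, $a$ has to create about $2G$ units of surplus, because the last agent to transfer to $a$ keeps about as much as $a$ has. Collecting the surplus also takes time, during which none is created. The next lemma shows that this costs a third share of $G$, unless some agent catches up on $a$ in the sincere run.

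\begin{mylemma}\label{lem:three}
Suppose that the entitlements are equal and $G=e_a(m)\geq1$. Then there are an agent $p\neq a$ and moments $\sigma<\tau$ such that $D(t)=y_a(t)-y_p(t)$ satisfies $D(\tau)\geq-1$ and
\[
3G\leq y_a(m)+2+D(\sigma)-D(\tau).
\]
\end{mylemma}

\begin{proof}
Let $\tau$ be the first moment with $e_a(\tau)=G$. At this moment, there is a transfer from some agent $p$ to $a$. By Lemma~\ref{lem:moves}, $D(\tau)\geq-1$ and $e_p(\tau-1)\geq G$. The sum $s=e_a+e_p$ therefore satisfies $s(\tau)=s(\tau-1)\geq2G-1>0$.

Let $\sigma$ be the last moment before $\tau$ at which $s$ increases, and put $\ell=e_a(\sigma)$. Then $s(\sigma)\geq2G-1$ and $\ell\leq G-1$, so $e_p(\sigma)>\ell$. There are two ways in which $s$ can increase at $\sigma$.
\begin{enumerate}[noitemsep,topsep=2pt]
\item There is a pass to $p$ while $e_a=0$. Then $\ell=0$.
\item There is a transfer from a third agent $p'$ to some $q\in\{a,p\}$. Then $e_{p'}(\sigma-1)\geq e_q(\sigma-1)+1=e_q(\sigma)\geq\ell$, and so $e_{p'}(\sigma)\geq\ell-1$.
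\end{enumerate}
In both cases, \eqref{eq:total} gives $y_a(\sigma)\geq2G+\ell-2$.

At the moments $\sigma+1,\ldots,\tau$, the surplus of $a$ increases at least $G-\ell$ times. Each increase is a transfer from $p$, because a transfer from anybody else would increase $s$. Each of these items goes to $p$ in the sincere run. Hence $y_p(\tau)-y_p(\sigma)\geq G-\ell$. Adding the two inequalities, we get
\[
3G-2\leq y_a(\sigma)+y_p(\tau)-y_p(\sigma)=y_a(\tau)+D(\sigma)-D(\tau).
\]
The claim follows as $y_a(\tau)\leq y_a(m)$. \myqed
\end{proof}

\begin{mytheorem}\label{thm:equal}
With 0/1 utilities, equal entitlements, stationary arrivals and any number of agents, $u^{*}\leq\frac43u^{\circ}+10\sqrt m$. The bound also holds if $a$ knows all future arrivals and priority orders.
\end{mytheorem}

\begin{proof}
Suppose that $G=e_a(m)\geq1$ and apply Lemma~\ref{lem:three}. We have $|D(t)-t(r_a-r_p)|\leq\sqrt2\,\Lambda$ for all $t$. Thus $D(\sigma)-\frac{\sigma}{\tau}D(\tau)\leq2\sqrt2\,\Lambda\leq3\Lambda$. As $D(\tau)\geq-1$, this gives $D(\sigma)-D(\tau)\leq3\Lambda+1$. We conclude that
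\[
x_a(m)\leq\tfrac43\,y_a(m)+\Lambda+1 .
\]
This is also true if $G=0$. It holds for every sequence of bids, and its right side depends only on the sincere run. We take expectations and use Lemma~\ref{lem:linear}. \myqed
\end{proof}

By Theorem~\ref{thm:late}, no smaller factor works for all $n$, even with an additive term that is $o(m)$ for each fixed $n$.

\subsection{The Case of Arbitrary Entitlements}

The last argument fails for unequal entitlements. An agent with a small entitlement can transfer to $a$ while keeping very little surplus. However, such an agent also transfers slowly. To collect surplus quickly, $a$ needs partners of large total entitlement, and then much surplus stays behind with them. The proof below shows that the best compromise is a total entitlement of exactly $w_a$, which leads to the same factor as before.

\begin{mytheorem}\label{thm:weights}
With 0/1 utilities, positive integer entitlements, stationary arrivals and any number of agents, $u^{*}\leq\frac43u^{\circ}+34\,w_a\,m^{3/4}$. The bound also holds if $a$ knows all future arrivals and priority orders.
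\end{mytheorem}

\begin{proof}
For an integer $c\geq0$, let $F_t(c)=\sum_j(e_j(t)-c\,w_j)^+$. If a transfer from $p$ increases the term of $q$, then beforehand $e_p/w_p>e_q/w_q\geq c$, and so the term of $p$ decreases by one. Hence $F_t(c)$ increases only at passes before which $e_a\leq c\,w_a$, and then by one.

Put $h=\lceil m^{3/4}\rceil$, $K=\lceil m/h\rceil$ and $t_i=\min\{ih,m\}$ for $0\leq i\leq K$. \emph{Window} $i$ consists of the moments $t_{i-1}+1,\ldots,t_i$. We define
\[
g_i=\Big\lfloor\max_{t\leq t_i}\frac{e_a(t)}{w_a}\Big\rfloor,\qquad c_i=(g_i-2h)^+,\qquad\Phi_i=F_{t_i}(c_i)+3w_ac_i .
\]
Let $B_i=(t_i-t_{i-1})\,r_a/w_a+4\Lambda$. We claim that
\begin{equation}\label{eq:window}
\Phi_i-\Phi_{i-1}\leq w_a(B_i+2).
\end{equation}
We will use that $|y_j(t)-t\,r_j|\leq w_j\Lambda$ for all $j$ and $t$. If $c_i=c_{i-1}$, then $\Phi_i-\Phi_{i-1}$ is at most the number of passes in the window. This is at most $y_a(t_i)-y_a(t_{i-1})\leq w_aB_i$.

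Suppose now that $\delta=c_i-c_{i-1}\geq1$. Then $g_i=c_i+2h$ and $g_i-g_{i-1}\geq\delta$. Also $i\geq2$, because $g_1\leq h$. Let $P$ be the set of agents that transfer to $a$ in window $i$, and let $W=\sum_{p\in P}w_p$.

We first bound the surplus that stays behind. At some moment of the window, $e_a/w_a\geq g_i$. Surpluses change by at most one per moment, so $e_a/w_a\geq c_i+h$ at all times from $t_{i-1}$ to $t_i$. By Lemma~\ref{lem:moves}, each $p\in P$ has $e_p/w_p>c_i+h$ at one of these times, and hence $e_p(t_i)/w_p>c_i$. It follows that $F_t(c_{i-1})$ does not increase in the window, and that $F_{t_i}(c_i)\leq F_{t_i}(c_{i-1})-\delta(w_a+W)$. Therefore
\begin{equation}\label{eq:behind}
\Phi_i-\Phi_{i-1}\leq\delta\,(2w_a-W).
\end{equation}

We next bound the speed of the transfers. Each $p\in P$ has $y_p(t)/w_p\leq y_a(t)/w_a$ for some $t\geq t_{i-1}\geq h$. Thus $r_p/w_p\leq r_a/w_a+2\Lambda/h$, and $y_p(t_i)-y_p(t_{i-1})\leq w_pB_i$. Every transfer from $p$ increases $y_p$, so the window has at most $WB_i$ transfers to $a$. On the other hand, $e_a$ rises in the window from below $(g_{i-1}+1)w_a$ to at least $g_iw_a$. We obtain $\delta\leq1+WB_i/w_a$.

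If $W\geq2w_a$, then \eqref{eq:behind} implies \eqref{eq:window} at once. Otherwise,
\[
\delta\,(2w_a-W)\leq2w_a+B_i\,\frac{W(2w_a-W)}{w_a}\leq2w_a+B_iw_a .
\]
This proves \eqref{eq:window}.

We have $\Phi_0=0$. Summing \eqref{eq:window} gives $3w_ac_K\leq m\,r_a+w_aK(4\Lambda+2)$. Moreover, $e_a(m)\leq w_a(c_K+2h+1)$ and $m\,r_a\leq y_a(m)+w_a\Lambda$. So, for every sequence of bids,
\[
x_a(m)\leq\tfrac43\,y_a(m)+w_a\Big(\tfrac13\Lambda+\tfrac13K(4\Lambda+2)+2h+1\Big).
\]
Since $K\leq2m^{1/4}$, $h\leq m^{3/4}+1$ and $\E\Lambda\leq9\sqrt m$, the bracket has expectation at most $34\,m^{3/4}$. \myqed
\end{proof}

\section{Items Arriving in a Known Ordering}\label{sec:fixed}

We now suppose that the entitlements are equal and that $a$ knows the ordering. They do not know how future ties will be broken, but they can react to past ones.

\begin{center}
\fbox{\begin{minipage}{0.8\textwidth}
{\sc OnlineManipulation}\\
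Input: $n$ agents, a sequence of types $S_1,\ldots,S_m$, an agent $a$.\\
Question: $u^{*}>u^{\circ}$?
\end{minipage}}
\end{center}

Our reduction makes the sincere agents evaluate a circuit. We say that an agent \emph{stores} the bit $\beta$ at \emph{base} $h$ if they hold $h+\beta$ items, where $h$ is determined by the ordering alone. A private item raises the base and preserves the bit. One item liked by two new agents makes them store a fair random bit and its complement. A \emph{comparator} maps two bits $(\alpha,\beta)$ to $(\alpha\wedge\beta,\alpha\vee\beta)$.

\begin{mylemma}\label{lem:gate}
Suppose that two sincere agents store bits at bases at most $H$, and let $R\geq1$. There is a sequence of $O(H+R)$ items, liked by no other agent, with the following property. If nobody else bids for them, then the two agents end up storing bits at base $H+R$, and these are the outputs of a comparator with probability at least $1-2^{-R}$.
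\end{mylemma}

\begin{proof}
We use private items to bring the bases of the two agents to $H$ and $H+1$. We then send one item liked by both, and read both bits at base $H+1$. If the bits were $(0,0)$, $(0,1)$ or $(1,1)$, then the first agent wins the item and the bits are unchanged. If they were $(1,0)$, then there is a tie, and the result is $(1,0)$ or $(0,1)$ with equal probability. We perform this round $R$ times, raising the bases by one each time. \myqed
\end{proof}

Comparators can sort bits and evaluate monotone formulas that read each bit once. They cannot copy a bit. We therefore let $a$ supply the copies by declining items, and we let the circuit limit how many items $a$ declines.

\begin{myreduction}\label{red:main}\em
Take a stochastic formula $\psi$ with variables $z_1,\ldots,z_v$ and non-empty clauses numbered $1,\ldots,k-1$, where $k\geq2$. After adding a dummy variable, we may assume that $z_1$ is existential. Put $N=kv$. The items arrive in five phases.
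\begin{itemize}[itemsep=2pt,topsep=2pt]
\item {\bf Choice:} We treat the variables in order. If $z_i$ is random, then first an item liked by two new agents arrives. Their bits are the \emph{coins} of the literals $z_i$ and $\neg z_i$. Then, whether or not $z_i$ is random, $k$ \emph{choice items} arrive for each of its two literals. Each choice item is liked by $a$ and by a new agent, for whom $2N$ private items arrive just before it. These agents store the $k$ \emph{bits of the literal}. A literal is \emph{full} if all its $k$ bits are 1.
\item {\bf Refill:} There are $2N+R$ \emph{refill items}. Each is liked by $a$ and by a new agent, for whom $2N-1$ private items arrive just before it. These agents store the \emph{refill bits}.
\item {\bf Extra coin:} An item liked by two new agents creates one more fair bit.
\item {\bf Circuit:} We use Lemma~\ref{lem:gate} to compute $f=f_1\vee f_2$ and store it at an \emph{output agent}. Here $f_1=1$ iff
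\begin{enumerate}[noitemsep,topsep=1pt,label=(\roman*)]
\item at most $N$ refill bits are 0,
\item each variable has a full literal, whose coin is 1 if the variable is random, and
\item for each $j$, clause $j$ has a literal whose $j$th largest bit is 1.
\end{enumerate}
Further, $f_2=1$ iff all refill bits and the extra coin are 1.
\item {\bf Reward:} Let $T$ be one more than the largest base so far. Private items bring the output agent to base $T-1$. Then $T-2N$ private items arrive for $a$, and $T$ private items for a new \emph{guard} agent. The last item is liked by $a$, the output agent and the guard.
\end{itemize}
\end{myreduction}

To compute $f$, we first sort the refill bits and the bits of each literal. Condition (i) reads the $(N+1)$th smallest refill bit, and $f_2$ reads the smallest one. Condition (ii) reads the smallest bit of each literal, and (iii) reads only its other $k-1$ bits. Thus $f$ is a monotone formula that reads each sorted bit and each coin at most once.

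The number $C$ of comparators is polynomial in $N$ and $R$. So we can choose a polynomially bounded $R$ for which $\varepsilon=(C+1)2^{-R}$ is at most $2^{-v-7}$. Each comparator raises the largest base by at most $R$, and the instance has polynomial size.

We call a run a \emph{success} if the utility of $a$ is $T+1$. We call it \emph{good} if $a$ ends the refill phase with exactly $2N$ items and the bits created in the first three phases satisfy $f=1$.

\begin{mylemma}\label{lem:success}
In Reduction~\ref{red:main}, the utility of $a$ never exceeds $T+1$. Deleting from a deterministic strategy all bids for items that $a$ does not like does not decrease its probability of success. For a strategy without such bids, $3\Pr[\text{success}]\leq\Pr[\text{good}]+\varepsilon$.
\end{mylemma}

\begin{proof}
There are $2N$ choice items, and $a$ can win a refill item only while holding at most $2N-1$ items. So their utility is at most $2N$ after the refill phase and at most $T$ before the last item. A success needs equality in both places, and it needs $a$ to win the last item.

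The guard holds at most $T$ items. In a success, $a$ must therefore hold exactly $T$ items before the last one, all of them liked. So all their bids for other items were lost. For fixed priority orders, deleting a losing bid changes no recipient. This proves the second claim.

Finally, a success needs the output agent to store 1. In that case, the last item is decided by a tie among three agents. The output agent stores $f$ unless a comparator fails, which has probability at most $\varepsilon$. \myqed
\end{proof}

\begin{mytheorem}\label{thm:pspace}
With 0/1 utilities, equal entitlements and the number of agents part of the input, problem {\sc OnlineManipulation} is $\PSPACE$-complete. It is $\PSPACE$-hard even to distinguish $u^{*}=u^{\circ}$ from $u^{*}\geq u^{\circ}+1/7$.
\end{mytheorem}

\begin{proof}
By backward induction, $u^{*}$ is attained by a deterministic strategy. A depth-first traversal of the histories computes $u^{*}$ and $u^{\circ}$. Its depth is $m$, and all denominators divide $(n!)^m$. The problem is thus in $\PSPACE$.

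For hardness, we use Reduction~\ref{red:main}. If $a$ bids only for liked items, then they win every choice item for which they bid. So the bit of a choice item is 1 iff $a$ declines it. Let $d$ be the number of declined choice items. If $a$ ends the refill phase with $2N$ items, then exactly $d$ refill bits are 0.

When sincere, $a$ wins all choice items and no refill item. Then $f$ equals the extra coin, and the utility of $a$ is at least $T$. Hence $u^{\circ}=T+s^{\circ}$, where the probability $s^{\circ}$ of success satisfies $|3s^{\circ}-1/2|\leq\varepsilon$.

First, suppose that $\psi$ has value 1. Agent $a$ reads the random variables from the coins and sets the existential variables optimally. They decline the choice items of the true literals and bid for all other liked items. Thus $d=N$. They surely reach $2N-1$ items in the refill phase, and they reach $2N$ with probability at least $1-2^{-R}$. If they do, then $f_1=1$. If moreover no comparator fails, then they win the last item with probability $1/3$. In any event, their utility is at least $T-1$. Consequently, $u^{*}\geq T+1/3-4\varepsilon/3$, and $u^{*}-u^{\circ}\geq1/6-5\varepsilon/3\geq1/7$.

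Second, suppose that $\psi$ has value at most $1/4$. By Lemma~\ref{lem:success}, it suffices to show that $\Pr[\text{success}]\leq s^{\circ}$ for each deterministic strategy that bids only for liked items. In a good run with $f_2=1$, we have $d=0$. In a good run with $f_1=1$, condition (i) gives $d\leq kv$. By (ii), each variable then has exactly one full literal, and all bits of its other literal are 0. By (ii) and (iii), the full literals agree with the coins and satisfy $\psi$. The bids for the choice items of $z_1$ precede all coins, so there are three cases.
\begin{enumerate}[itemsep=2pt,topsep=2pt]
\item The strategy declines a choice item of $z_1$. Then every good run has $f_1=1$. Set each existential variable $z_i$ to true iff the literal $z_i$ is full. This choice depends only on earlier coins, so it is a valid strategy for $\psi$. Hence $\Pr[\text{good}]\leq1/4$.
\item The strategy takes all choice items of $z_1$, but declines a later one for some outcome of the coins of the literals. Then $f_1=0$ in every run. A good run must avoid this outcome and have extra coin 1. Hence $\Pr[\text{good}]\leq(1-2^{-v})/2$.
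\item The strategy never declines a choice item. Then $a$ wins no refill item. For the same priority orders, the other agents receive the same items as in the sincere run until the last item arrives. So every success is also a success of the sincere run.
\end{enumerate}
In the first two cases, $3\Pr[\text{success}]\leq\Pr[\text{good}]+\varepsilon\leq1/2-\varepsilon\leq3s^{\circ}$. We conclude that $u^{*}=u^{\circ}$. \myqed
\end{proof}

The constant gap separates this problem from those in \cite{aw}. The gain of a given bid vector is hard to compute exactly, but sampling estimates it within any constant additive error in randomized polynomial time. For the best online strategy, even such an estimate is $\PSPACE$-hard once the error is below $1/14$.

\section{Related Work and Conclusion}\label{sec:rel}

We studied an agent with 0/1 utilities who bids online against sincere agents. Under stationary arrivals, the worst-case asymptotic factor of gain is exactly $4/3$, and unequal entitlements do not increase it. Under a known ordering, it is $\PSPACE$-complete to tell if any gain exists.

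The closest work to Section~\ref{sec:dist} is that of Fikioris, Agarwal and Tardos on dynamic max-min fairness with adversarial demands \cite{fat}. We take from them the comparison of two runs and the bound on the total surplus. Their factor $3/2$ accounts for two of the three shares in Lemma~\ref{lem:three}. The third share and the potential of Theorem~\ref{thm:weights} are our additions. The manipulations in \cite{aagw,fzcl} also skip early items, but they use tailored orderings. With random values, earlier work on this mechanism concerns utility guarantees against other agents \cite{fbt}, and threshold strategies and equilibria \cite{obft}. Lemma~\ref{lem:linear} is a quantitative version of the classical fact that least-load routing approaches the optimally balanced assignment; see e.g.\ \cite{ah}. Factors of gain have also been studied for offline mechanisms such as the probabilistic serial rule \cite{wwz}.

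The closest results to Section~\ref{sec:fixed} are the $\#\mathsf{P}$-hardness and $\mathsf{coNP}$-hardness theorems for given bid vectors in \cite{aw}. The link between greedy matching and comparator circuits goes back to Mayr and Subramanian \cite{ms}, and stochastic formulas go back to Papadimitriou \cite{papa}. Online manipulation is also known to be $\PSPACE$-complete for some sequential elections \cite{hhr}.

Several questions remain. For a fixed number $n\geq3$ of agents, our results only place the stationary factor between $4n/(3n+2)$ and $4/3$. We do not know the complexity of finding a nearly optimal strategy for a given distribution. It would also be interesting to understand the equilibria that arise when every agent may choose when to start.

\end{document}
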